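# Tree telescopic inequalities for a relaxation of the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertero, Kerivin, Marenco and Wagler introduced a relaxation of the DR-AOV formulation for the *routing and spectrum allocation (RSA) problem*, and gave sufficient conditions for three families of telescopic inequalities to define facets. We extend these families to arbitrary rooted trees. Whenever the polytope is full-dimensional, we characterize the left and right tree inequalities that define facets. They give all the facets in which the ordering variables are supported on a forest and slot variables occur, all with the same sign. Middle tree inequalities define facets under two lower bounds on the number of slots, which for the original family follow from full dimension. A larger class, defined by walks, can be separated in time polynomial in the numbers of demands and slots, whereas separation is NP-hard for binary-encoded data. Finally, the left and right facets carry over to the DR-AOV polytope under a slot bound and a disjoint-routing hypothesis.

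*Keywords:* routing and spectrum allocation; integer programming; facets; separation

---

An instance of RSA consists of a directed network, a number $\bar s$ of slots, and a set $D$ of $n\ge2$ demands, each with a source, a target and a positive integer volume $v(i)$. Every demand must receive a route and a channel of $v(i)$ consecutive slots, and demands whose routes share an arc must receive disjoint channels. We write $v(A)$ for the total volume of $A\subseteq D$, and $[\,\cdot\,]$ for the 0/1 value of a statement.

Bertero, Bianchetti and Marenco [1] compared integer programming models for RSA, among them the *DR-AOV formulation*. It has routing variables $y_{ie}$, an integer variable $\ell_i$ for the start of the channel of $i$, and binary ordering variables $x_{ij}$. Setting $x_{ij}=1$ forces $i$ to lie *before* $j$, that is, $\ell_i+v(i)\le\ell_j$. Bertero, Kerivin, Marenco and Wagler [2] dropped the routing variables and studied the system

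$$\ell_i+v(i)\le \ell_j+\bar s\,(1-x_{ij})\qquad \forall i,j\in D,\ i\ne j,\tag{1}$$

$$x_{ij}+x_{ji}\le1\qquad \forall i,j\in D,\ i\ne j,\tag{2}$$

$$0\le\ell_i\le\bar s-v(i)\qquad\forall i\in D.\tag{3}$$

A *solution* is a point satisfying (1)–(3) with $\ell$ integer and $x$ binary, and $RP(D,\bar s)$ is the convex hull of the solutions. In [2] the factor $\bar s$ in (1) is printed as $\bar s-v(i)$. This would forbid placing $j$ before $i$ when $\bar s=v(i)+v(j)$, contrary to [2, Theorem 1], so we use the factor that makes (1) redundant when $x_{ij}=0$.

Throughout we assume that $\bar s\ge v(i)+v(j)$ for all $i\ne j$, which is equivalent to full dimension [2, Theorem 1]. The *reflection* $\ell_i\mapsto\bar s-v(i)-\ell_i$, $x_{ij}\mapsto x_{ji}$ maps the polytope onto itself [2, Theorem 2]. It turns each *left* inequality below into a *right* inequality with the same properties.

The main results of [2], its Theorems 4–6, concern the left/right, middle and reinforced telescopic inequalities, each built on a nonempty set $A$ of demands with distinct volumes. They state that these inequalities define facets if $\bar s$ exceeds the total volume of the demands involved and $A$ satisfies a maximum-volume condition. We place the three families in a class indexed by rooted trees. For the left and right members we obtain an exact facet criterion (Theorem 2) and a completeness result (Theorem 4). For the original middle inequalities we remove both hypotheses (Theorem 5). Theorem 7 partly answers the question, raised in [2], of when facets carry over to the original formulation.

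Telescoping coefficients go back to the star and mixing inequalities of [3, 4], which were combined with branch-and-bound trees in [5]. Inequalities supported on paths were studied in [6] for the related orientation model of vertex coloring. The proof of Theorem 4 borrows the idea of coupling random variables with given marginals by shifting quantiles, which is classical in extremal probability and reliability bounds (see [7, 8, 9]).

A *walk* is a sequence $W=(w_0,\dots,w_h)$ of demands, $h\ge0$, in which consecutive entries differ. Its *weight* and its *defect* are

$$d(W)=\sum_{l=0}^{h-1}v(w_l),\qquad \delta(W)=\sum_{l=0}^{h-1}(1-x_{w_lw_{l+1}}).$$

Take $r\in D$, an integer $0\le\tau\le\bar s$, and walks $W_1,\dots,W_\tau$ ending at $r$ with $d(W_t)\ge t$. We call

$$\ell_r\ge\sum_{t=1}^{\tau}\bigl(1-\delta(W_t)\bigr)\tag{4}$$

a *left walk telescopic inequality*. If $i\ne r$ and each $W_t$ starts at a demand $a_t\ne i$, we call

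$$\ell_r-\ell_i-v(i)+\bar s(1-x_{ir})\ge\sum_{t=1}^{\tau}\bigl(1-\delta(W_t)+x_{ia_t}-x_{ir}\bigr)\tag{5}$$

a *middle walk telescopic inequality*.

**Theorem 1.** *Inequalities (4) and (5) are valid for $RP(D,\bar s)$. Given a point with $0\le x\le1$, a most violated inequality (4) can be found in $O(n^2\bar s)$ arithmetic operations, and a most violated inequality (5) in $O(n^3\bar s)$.*

*Proof.* At a solution, $\delta(W_t)$ is a nonnegative integer, and $\delta(W_t)=0$ implies $\ell_r\ge t$. Thus $1-\delta(W_t)\le[\ell_r\ge t]$, and summing gives (4).

Let $\Delta\ge0$ be the left-hand side of (5), and let $\sigma_t$ be the defect of the walk $(i,W_t)$. The $t$-th term of (5) equals $2-x_{ir}-\sigma_t$. If $x_{ir}=1$, this is at most $[\Delta\ge t]$, as before.

Suppose $x_{ir}=0$, so that $\Delta$ is the number of slots before $r$ plus the number of slots after $i$. If $\sigma_t=0$, then $\Delta\ge\bar s+t$. If $\sigma_t=1$, the walk breaks into a chain following $i$ and a chain preceding $r$, so $\Delta\ge d(W_t)\ge t$. The term is therefore at most $[\Delta\ge t]+[\Delta\ge\bar s+t]$. These $2\tau$ thresholds are distinct positive integers, and (5) follows.

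For separation, let $c(u,t)$ be the least defect of a walk of weight at least $t$ ending at $u$. Then $c(u,t)=0$ for $t\le0$, and

$$c(u,t)=\min_{a\ne u}\{1-x_{au}+c(a,t-v(a))\}\qquad(1\le t\le\bar s).$$

Since $c(r,t)$ is nondecreasing in $t$, the largest right-hand side of (4) is $\sum_{t=1}^{\bar s}\max\{0,1-c(r,t)\}$. A backward pass through the table gives the coefficients.

For (5), fix $i$ and let $c_i(u,t)$ be the least defect of a walk $(i,W)$ ending at $u$ with $d(W)\ge t$. The same recursion holds, and the values for $t\le0$ come from one shortest path computation. The largest right-hand side is $\sum_{t=1}^{\bar s}\max\{0,2-x_{ir}-c_i(r,t)\}$. ∎

We next let the walks form a tree. Let $T$ be a tree on a subset of $D$, identified with its vertex set, with root $r$ and $N=T\setminus\{r\}\ne\emptyset$. For a vertex $u$, let $\pi(u)$ be its parent, $P_u$ the path from $u$ to $r$, and $T_u$ the set formed by $u$ and its descendants. The pairs $(u,\pi(u))$ are the *tree arcs*. Two vertices are *incomparable* if neither lies on the path of the other. Put

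$$d(u)=d(P_u),\qquad z_u=1-\delta(P_u).$$

Since $z_r=1$ and $x_{u\pi(u)}=1+z_u-z_{\pi(u)}$, the $z_u$ with $u\in N$ can replace the tree-arc variables as affine coordinates.

The tree is *marked* by choosing vertices $u_1,\dots,u_m\in N$, including all leaves, such that the numbers $d_k=d(u_k)$ satisfy $0=d_0<d_1<\dots<d_m\le\bar s$. Note that $d(u)\le d_m$ on $T$. Put $\alpha_k=d_k-d_{k-1}$ and take $W_t=P_{u_k}$ for $d_{k-1}<t\le d_k$. Then (4) becomes the *left tree telescopic inequality*

$$\ell_r\ge\sum_{k=1}^m\alpha_kz_{u_k}.\tag{6}$$

If $T$ is a *star*, with $N=A$ the set of children of $r$, then (6) is the left telescopic inequality of [2]. If $T$ is a *broom*, in which $r$ has a single child $j$, this child is marked, and its children are leaves forming $A$, then (6) is the left reinforced telescopic inequality. (We take the increments of [2] in increasing order of volume, as their nonnegativity requires.)

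For $a,b\in N$ and $0\le p\le m$, define

$$E_p(a)=\begin{cases}\max\bigl(\{d(a)\}\cup\{d_k: k\le p,\ u_k\in T_a\}\bigr)-d(\pi(a))&\text{if }d(a)\le d_p,\\ \max\{d(u):u\in T_a\}-d(\pi(a))&\text{otherwise,}\end{cases}$$

$$L_p(b)=\begin{cases}d_p-d(b)&\text{if }u_k\in T_b\text{ for some }k\le p,\\ \bar s-d(b)+\max\{d(u):u\in P_{\pi(b)},\ d(u)\le d_p\}&\text{otherwise.}\end{cases}$$

These will be the earliest end of $a$ and the latest start of $b$ when (6) is tight and $\ell_r=d_p$.

**Theorem 2.** *Inequality (6) defines a facet of $RP(D,\bar s)$ if and only if*

- *(F1) $\alpha_k\le v(u_k)$ for $k=1,\dots,m$,*
- *(F2) $v(u)\le d_m\le\bar s-v(r)$ for every $u\in D\setminus\{r\}$, and*
- *(F3) for every ordered pair of incomparable vertices $a,b\in N$ there is a $p$ with $E_p(a)\le L_p(b)$.*

*Proof.* A *trunk* is a subset $C\subseteq T$ that contains $r$ and is closed under taking parents. It is a *$p$-trunk* if

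$$\{u_1,\dots,u_p\}\subseteq C\subseteq\{u:d(u)\le d_p\}.$$

Call a tree arc *active* unless it goes from $T\setminus C$ into $C$. Let $x^C$ be the incidence vector of the active arcs, so that $z_u=[u\in C]$ at $x^C$. For $u\in T\setminus C$, let $\gamma(u)$ be the first vertex of $P_u$ in $C$. Observe that (F1) says $d(\pi(u_k))\le d_{k-1}$ for all $k$.

*Step 1: a solution is tight if and only if, for some $p$ and some $p$-trunk $C$, it has $\ell_r=d_p$ and agrees with $x^C$ on the tree arcs.*

By the proof of Theorem 1, tightness means that $\ell_r\le d_m$ and $z_{u_k}=[\ell_r\ge t]$ whenever $d_{k-1}<t\le d_k$. Hence $\ell_r=d_p$ for some $p$, and $z_{u_k}=[k\le p]$. The integers $z_u$ do not increase from the root towards the leaves, and all leaves are marked. So $z$ is the indicator of a trunk $C$. This trunk contains $u_1,\dots,u_p$, and $u\in C$ implies $d(u)\le\ell_r$. The converse follows by substitution.

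*Step 2: necessity.* If a condition fails, we exhibit a nontrivial equation that holds on the face and does not involve $\ell_r$. By full dimension, the face is then not a facet.

If $d(\pi(u_k))>d_{k-1}$, every $p$-trunk containing $\pi(u_k)$ has $p\ge k$ and so contains $u_k$. Thus $x_{u_k\pi(u_k)}=1$ on the face. If $d_m>\bar s-v(r)$, then $z_{u_m}=0$ on the face. If $v(u)>d_m$ for some $u\neq r$, then $x_{ur}=0$ on the face.

For (F3), consider a tight solution with $p$-trunk $C$. If $a\in C$, every $u_k\in T_a$ with $k\le p$ is joined to $a$ by active arcs. If $a\notin C$, all arcs inside $T_a$ are active. In both cases $\ell_a+v(a)\ge E_p(a)$. Next, $\ell_b\le d_p-d(b)$ if $b\in C$, and $\ell_b\le\bar s-d(b)+d(\gamma(b))$ if $b\notin C$. In both cases $\ell_b\le L_p(b)$. So if (F3) fails for $(a,b)$, then $x_{ab}=0$ on the face.

*Step 3: constructing tight solutions.* This step uses only $d_m+v(r)\le\bar s$. Given a $p$-trunk $C$, put

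$$\ell^+_u=\begin{cases}d_p-d(u)&u\in C,\\ \bar s-d(u)+d(\gamma(u))&u\in T\setminus C,\\ \bar s-v(u)&u\notin T.\end{cases}$$

Then $(\ell^+,x^C)$ is a tight solution. Put $\ell^-_r=d_p$, and for $u\ne r$ let $\ell^-_u$ be the largest weight of a possibly trivial active path ending at $u$. Then $\ell^-\le\ell^+$, and $(\ell^-,x^C)$ is also a tight solution. So is the point that uses $\ell^+$ on a demand $b$ and on everything reachable from it by active arcs, and $\ell^-$ elsewhere. Consequently:

(∗) If $\ell^-_a+v(a)\le\ell^+_b$ and no active path leads from $b$ to $a$, then some tight solution has $a$ before $b$.

For $p=0$ and $C=\{r\}$, every channel under $\ell^-$ ends strictly before $\bar s$. We may therefore shift up by one slot any single demand outside $T$, or all of $P_u\setminus\{r\}$ for any $u\in N$. By induction from the root, any equation satisfied by these solutions has coefficient zero on every $\ell_u$ with $u\ne r$.

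*Step 4: under (F1), each $u\in N$ lies in a $p$-trunk $C_u$ such that $C_u\setminus\{u\}$ is a $p'$-trunk, for some $p$ and $p'$.*

Let $p$ be least with $d(u)\le d_p$, and put $C_u=P_u\cup P_{u_1}\cup\dots\cup P_{u_p}$. If some $u_k$ with $k\le p$ were a proper descendant of $u$, then $d(u)\le d(\pi(u_k))\le d_{p-1}$, a contradiction. So $u$ has no child in $C_u$. If $u$ is unmarked, $C_u\setminus\{u\}$ is a $p$-trunk. Otherwise $u=u_p$, and $C_u\setminus\{u\}$ is a $(p-1)$-trunk by (F1).

*Step 5: under (F1)–(F3), for all $a\ne b$ some tight solution has $a$ before $b$.* We choose a trunk and apply (∗), unless an active path already leads from $a$ to $b$.

- If $a=r$, or $a,b\notin T$, take $p=0$ and $C=\{r\}$. Then $\ell^-_a=0$ and $\ell_b^+\ge v(a)$.
- If $b$ is an ancestor of $a$, take $p=m$ and $C=T$. By (F2), the same choice works for $b=r$ and $a\notin T$.
- If $a\in N$, and $b$ is outside $T$ or is a descendant of $a$, take $C_a$. No active arc enters $a$, so $\ell_a^-=0$. Moreover $\ell_b^+$ equals $\bar s-v(b)$ or $\bar s-d(b)+d(a)$, and both are at least $v(a)$.
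- If $a\notin T$ and $b\in N$, take $C_b\setminus\{b\}$. Then $\ell_a^-=0$ and $\ell_b^+=\bar s-v(b)$.
- If $a,b\in N$ are incomparable, take $p$ from (F3). Let $C$ consist of $P_{u_1},\dots,P_{u_p}$, the vertices $u\in P_{\pi(b)}$ with $d(u)\le d_p$, and also $P_a$ if $d(a)\le d_p$. As $P_b\cap T_a=\emptyset$ and $b\notin P_a$, this $p$-trunk gives $\ell^-_a+v(a)=E_p(a)$ and $\ell_b^+=L_p(b)$.

*Step 6: sufficiency.* Take an equation that holds on the face, and subtract a multiple of the equality form of (6) to cancel $\ell_r$. By Step 3, no $\ell$-variable remains. If $(a,b)$ is not a tree arc, then $x_{ab}$ can take either value in the solution from Step 5, so its coefficient vanishes. The equation now reads $\sum_{u\in N}\mu_uz_u=\kappa$. Comparing $C_u$ with $C_u\setminus\{u\}$ gives $\mu_u=0$ for all $u$, and hence $\kappa=0$. ∎

Condition (F3) is often automatic. One sufficient condition is that any two branches fit in the spectrum together:

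$$v(P_a\cup P_b)-v(r)\le\bar s\qquad\forall a,b\in N.\tag{7}$$

**Corollary 3.** *Condition (F3) holds if (7) holds. It also holds if (F1) holds and $\bar s\ge d_m+\max_{u\in N}v(u)$. Moreover, for a nonempty set $A$ with distinct volumes, the largest of which is $M$:*

1. *the left telescopic inequality of $r$ and $A$ defines a facet if and only if $M=\max_{u\ne r}v(u)$;*
2. *the left reinforced telescopic inequality of $r$, $j$ and $A$ defines a facet if and only if $\max_{u\ne r}v(u)\le v(j)+M\le\bar s-v(r)$.*

*Proof.* Let $a,b$ be incomparable, and let $a^*$ maximize $d$ on $T_a$. Then $E_0(a)+d(b)\le v(P_{a^*}\cup P_b)-v(r)$, so (7) gives $E_0(a)\le L_0(b)$.

For the second claim, let $k$ be least with $u_k\in T_b$. By (F1), $d(\pi(b))\le d_{k-1}$, so $L_{k-1}(b)=\bar s-v(b)\ge d_m\ge E_{k-1}(a)$.

Stars and brooms satisfy (F1). Their incomparable pairs have $E_p(a)=v(a)$ and $L_p(b)=\bar s-v(b)$, with $p=0$ for stars and $p=1$ for brooms. Only (F2) remains. ∎

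Thus the sufficient conditions in Theorems 4 and 6 of [2] are replaced by exact ones, in which $v(A)$ plays no role.

For general trees (F3) cannot be omitted. Let $D=\{r,b,a,a'\}$ have volumes $1,2,3,2$, with $\pi(a)=\pi(b)=r$, $\pi(a')=a$ and all of $N$ marked. For $\bar s=6$, conditions (F1) and (F2) hold. However, $E_p(a)=5,5,3,5$ and $L_p(b)=4,0,1,3$ for $p=0,1,2,3$.

The new facets are numerous. If $\bar s\ge v(D)$, each of the $n!$ paths through $D$, rooted at its last vertex and with all of $N$ marked, gives a different facet. The telescopic families of [2] have $O(n^22^n)$ members.

We now show that there are no further facets of this kind. The *support graph* of an inequality is the simple undirected graph on $D$ in which $ab$ is an edge when $x_{ab}$ or $x_{ba}$ has a nonzero coefficient.

**Theorem 4.** *Consider an inequality whose support graph is a forest and whose vector of $\ell$-coefficients is nonzero and has no two entries of opposite signs. It defines a facet of $RP(D,\bar s)$ if and only if it is a positive multiple of a left or right tree telescopic inequality satisfying (F1)–(F3). In particular, such a facet involves exactly one $\ell$-variable.*

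*Proof.* Sufficiency is Theorem 2. For necessity, write the inequality as $g(\ell,x)\ge0$, with support graph $H$. By reflection we may assume that $g$ is nondecreasing in $\ell$. Let $\mathcal L$ be the finite system of valid inequalities consisting of $x\ge0$, $\ell\ge0$, (2), all inequalities (6), and $\delta(P)\ge1$ for every path $P$ whose demands have total volume greater than $\bar s$.

It suffices to show that $\mathcal L$ implies $g\ge0$. Indeed, by Farkas' lemma and full dimension, the facet-defining inequality $g\ge0$ is then a positive multiple of a member of $\mathcal L$. That member contains an $\ell$-variable. It is not $\ell_r\ge0$, whose face lies in $x_{ur}=0$ for $u\ne r$. So it is an inequality (6), and Theorem 2 applies.

Let $(\ell,x)$ satisfy $\mathcal L$. For $u\in D$ and $\theta\in[0,1)$, put

$$f_u(\theta)=\max\{d(P): P\text{ is a path of }H\text{ ending at }u,\ \delta(P)\le\theta\},$$

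where the trivial path is allowed. This is an integer between $0$ and $\bar s-v(u)$. We claim that for every edge $ab$ of $H$,

$$f_b(\theta+1-x_{ab})\ge f_a(\theta)+v(a)\qquad\text{for }0\le\theta<x_{ab}.\tag{8}$$

Let $P$ attain $f_a(\theta)$. If $b$ were on $P$, the last arc of $P$ would be $(b,a)$, since $H$ is a forest. This would give $\theta\ge1-x_{ba}\ge x_{ab}$. Hence $P$ followed by $b$ is a path, which proves (8).

For an edge $ab$, let $\varphi_{ab}$ be the bijection of $[0,1)$ given by the three translations

$$[0,x_{ab})\to[1-x_{ab},1),\qquad[x_{ab},1-x_{ba})\to[x_{ba},1-x_{ab}),\qquad[1-x_{ba},1)\to[0,x_{ba}).$$

It preserves Lebesgue measure, and $\varphi_{ba}=\varphi_{ab}^{-1}$. In each component of $H$, draw $\theta_u$ uniformly from $[0,1)$ at one vertex, and propagate by $\theta_b=\varphi_{ab}(\theta_a)$. This is well defined because $H$ is a forest, and every $\theta_u$ is uniform.

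Put $\hat\ell_u=f_u(\theta_u)$. Put $\hat x_{ab}=[\theta_a<x_{ab}]$ if $ab$ is an edge, and $\hat x_{ab}=0$ otherwise. If $\hat x_{ab}=1$, then $\theta_b=\theta_a+1-x_{ab}$, so $a$ lies before $b$ by (8). Thus $(\hat\ell,\hat x)$ is always a solution, and $\mathbb E\hat x_{ab}=x_{ab}$ on $H$.

Finally, we show that $\mathbb E\hat\ell_r\le\ell_r$ for each $r\in D$. This is clear if $f_r\equiv0$. Otherwise let $d_1<\dots<d_m$ be the positive values of the nondecreasing, right-continuous step function $f_r$, and let $\eta_k$ be the first point at which it equals $d_k$. Some path of $H$ ending at $r$ has weight $d_k$ and defect exactly $\eta_k$. These $m$ paths form a tree rooted at $r$, marked by their first vertices $u_k$. By (6),

$$\mathbb E\hat\ell_r=\int_0^1f_r(\theta)\,d\theta=\sum_k\alpha_k(1-\eta_k)=\sum_k\alpha_kz_{u_k}\le\ell_r .$$

Therefore $g(\ell,x)\ge\mathbb E\,g(\hat\ell,\hat x)\ge0$. ∎

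We turn to the middle inequalities. For a marked tree $T$ and a demand $i\notin T$, inequality (5) becomes the *middle tree telescopic inequality*

$$\ell_r-\ell_i-v(i)\ge\sum_{k=1}^m\alpha_k(x_{iu_k}+z_{u_k}-1)-(\bar s-d_m)(1-x_{ir}).\tag{9}$$

For a star, $z_{u_k}=x_{u_kr}$, and (9) is the middle telescopic inequality of [2]. (The minus sign printed there in front of this variable is read as a plus, and the last coefficient is adjusted along with (1).)

**Theorem 5.** *Inequality (9) defines a facet of $RP(D,\bar s)$ if*

- *$d_m+v(u)\le\bar s$ for every $u\in D\setminus N$, and*
- *condition (7) holds.*

*For a star, both conditions follow from full dimension, so (9) always defines a facet.*

*Proof.* We use three kinds of tight solutions. In each of them the $x$-variables not mentioned are zero, and the demands outside $T\cup\{i\}$ may be placed anywhere.

(I) Take any trunk $C$. Use $x^C$ on the tree arcs, $x_{ir}=1$ and $x_{iu_k}=[u_k\notin C]$. Put $\ell_i=q-v(i)$, $\ell_u=q-d(u)$ for $u\in C$, and $\ell_u=\bar s-d(u)+d(\gamma(u))$ for $u\in T\setminus C$. This is a solution for every integer $q$ with

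$$\max\{v(i),h\}\le q\le\bar s-\max\{v(r),h'\},\tag{10}$$

where $h=\max_{u\in C}d(u)$ and $h'=\max_{u\in T\setminus C}(d(u)-d(\gamma(u)))$, with $h'=0$ if $C=T$. Such a $q$ exists. Indeed, $h,h'\le d_m$, and $h+h'\le\bar s$ by (7), because $h$ and $h'$ are the volumes of disjoint parts of two branches.

(II) Take $0\le p\le m$. Use $x^{\{r\}}$ on the tree arcs and $x_{iu_k}=[k\le p]$. Put $\ell_r=0$, $\ell_i=\bar s-v(i)-d_p$, and $\ell_u=\bar s-d(u)$ for $u\in N$.

(III) Use $x^T$ on the tree arcs, $\ell_i=\bar s-v(i)$, and $\ell_u=d_m-d(u)$ for $u\in T$.

Take an equation that holds on the face, and cancel $\ell_r$ with a multiple of the equality form of (9). In (II) with $p=0$, the demands other than $i$ may be placed as in Step 3 of the proof of Theorem 2, with $C=\{r\}$. The shifts used there eliminate every $\ell_u$ with $u\ne i,r$.

To eliminate the variables $x_{ab}$ that do not occur in (9), we place $a$ before $b$ in a tight solution.

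- If $a=i$, use (I) with $C=\{r\}$ and $q=v(i)$.
- If $b=r$, use (I) with $C=T$ and $q=\bar s-v(r)$.
- If $a\in N$ is an ancestor of $b$, use (I) with $C=P_a$. Then $\ell_a+v(a)\le q\le\ell_b$.
- Otherwise use (II) with $p=0$. If $b$ is an ancestor of $a$, then $a$ is already before $b$. If not, the construction behind (∗) applies. Its hypothesis $\ell_a^-+v(a)\le\ell_b^+$ follows from full dimension if $a,b\notin N$, from the first assumption if exactly one of them is in $N$, and from (7), as in Corollary 3, if both are.

The equation now reads

$$\lambda\ell_i+\sum_k\beta_kx_{iu_k}+\sum_{u\in N}\mu_uz_u+\nu x_{ir}=\kappa .$$

Consecutive values of $p$ in (II) give $\beta_k=\lambda\alpha_k$. Comparing (III) with (II) for $p=0$ gives $\sum_u\mu_u=0$. The solutions (I) with $(C,q)=(\{r\},v(i))$ and $(C,q)=(T,\bar s-v(r))$ then give

$$\lambda d_m=\lambda\,(\bar s-v(i)-v(r)).$$

So $\lambda=0$ unless $\bar s=d_m+v(i)+v(r)$. In that case (10) allows both $q=v(i)$ and $q=v(i)+1$ for $C=\{r\}$, and again $\lambda=0$. Hence all $\beta_k$ vanish. Comparing (I) for $C=P_u$ and $C=P_{\pi(u)}$ gives $\mu_u=0$. Finally, (II) gives $\kappa=0$ and (I) gives $\nu=0$. ∎

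The running times in Theorem 1 depend on $\bar s$. Unless P = NP, the bound for (4) cannot be made polynomial in $n$ and $\log\bar s$.

**Theorem 6.** *For binary-encoded data, it is NP-hard to decide whether a point of the linear relaxation of (1)–(3) violates an inequality (4). The same holds for the class of facet-defining inequalities (6).*

*Proof.* Take a Subset Sum instance with positive integers $w_1,\dots,w_q\le K$ and target $K$. Create demands $r,c_0,\dots,c_q$ of volume $1$, demands $b_k$ of volume $w_k$, and a demand $a$ of volume $q+K$. Put $\varepsilon=1/(K+2)$ and $\bar s=2v(D)/\varepsilon$. Set

$$x_{ar}=x_{c_{k-1}c_k}=x_{c_{k-1}b_k}=1,\qquad x_{b_kc_k}=1-\varepsilon w_k,\qquad x_{c_qr}=1-\varepsilon$$

for $k=1,\dots,q$, and set all other $x$-variables to zero. Put $\ell_a=0$ and $\ell_r=q+K$, and place $c_0,b_1,c_1,\dots,b_q,c_q$ consecutively from position $v(D)$. All channels end by $2v(D)=\varepsilon\bar s$, and (1)–(3) hold.

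The pairs with positive $x$ form an acyclic digraph, so walks of defect less than $1$ have weight at most $v(D)$. No such pair enters $a$. Hence only an inequality (4) with root $r$ can be violated, and it must use a walk $W$ with $\delta(W)<1$ and $d(W)>q+K$. This walk enters $r$ from $c_q$. If $S$ indexes the demands $b_k$ on it, then $\delta(W)=\varepsilon(1+w(S))$ and $d(W)\le q+1+w(S)$. It follows that $w(S)=K$.

Conversely, suppose $w(S)=K$. Let $T$ consist of the arc $(a,r)$ and the path from $c_0$ to $r$ through all the $c_k$ and the $b_k$ with $k\in S$. Mark $u_1=a$ and $u_2=c_0$, so that $\alpha_1=q+K$ and $\alpha_2=1$. Conditions (F1), (F2) and (7) hold, so (6) defines a facet. Its right-hand side is $q+K+\varepsilon>\ell_r$. ∎

We finally restore the routing variables. We take the *DR-AOV polytope* $Q$ to be the convex hull of the points $(y,\ell,x)$ such that $y$ is the incidence vector of a routing of all demands, $(\ell,x)$ is a solution, and $x_{ab}+x_{ba}\ge y_{ae}+y_{be}-1$ for all $a\ne b$ and all network arcs $e$.

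**Theorem 7.** *Let $T$ be a marked tree, and suppose that*

- *$\bar s\ge v(D)$, and*
- *for all $a,b\in D$, some routing gives pairwise arc-disjoint routes to the demands in $T\cup\{a,b\}$.*

*Then (6) defines a facet of $Q$ if and only if it defines a facet of $RP(D,\bar s)$.*

*Proof.* Fix $D'=T\cup\{a,b\}$ and a routing as in the hypothesis. Stack the demands of $D\setminus D'$ at the top of the spectrum, and fix all ordering variables involving them according to this placement. This leaves $s'\ge v(D')$ slots and embeds $RP(D',s')$ in $Q$, with all other variables constant. Each $\ell$- or $x$-variable belongs to one of these full-dimensional copies. So no nonzero affine function of $(\ell,x)$ vanishes on $Q$, and (6) defines a proper face of $Q$.

Suppose this face is a facet. An affine function vanishing on the face of $RP(D,\bar s)$ then agrees on $Q$ with a multiple of the slack of (6), and therefore equals that multiple. So (6) defines a facet of $RP(D,\bar s)$.

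Conversely, assume (F1) and (F2), and let $\rho^Ty+g(\ell,x)$, with $g$ affine, vanish on the face of $Q$. Stack all the demands, with $\ell_r=0$ and every vertex of $N$ before its parent unless that parent is $r$. Set $x_{uw}=1$ whenever $u$ is before $w$. This solution is tight and compatible with every routing. Hence $\rho^Ty$ is constant on $Q$ and can be absorbed into $g$.

By Theorem 2 and Corollary 3, inequality (6) defines a facet of each $RP(D',s')$. On the variables of $D'$, the coefficients of $g$ are therefore $\lambda$ times those of the slack, where $\lambda$ is the coefficient of $\ell_r$ in $g$. This $\lambda$ does not depend on $D'$, and the face is nonempty, so $g$ is $\lambda$ times the slack. ∎

Several questions remain open. Theorem 4 does not cover supports with cycles or $\ell$-coefficients of both signs. For trees other than stars, we have only shown that the conditions of Theorem 5 are sufficient. It would also be useful to weaken the hypotheses of Theorem 7, and to test the separation routines of Theorem 1 computationally.
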